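\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Bound on the Local Capture of Nonconvex PIAG\\
by Strict Saddles under Adversarial Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a proximal error bound and separated stationary values, the proximal
incremental aggregated gradient (PIAG) method with a small stepsize converges
linearly to a stationary point, for all delays bounded by $\tau$. We ask how
far ``stationary point'' can be improved when the delays may depend on the
iterates. Start PIAG at a small Gaussian perturbation of a strict saddle, and
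let $p$ be the limiting probability that some admissible delays keep it near
the saddle forever. If the components are $C^2$ near the saddle and the
proximal map is locally an orthogonal projection, we prove
\[
p\le 10\,\alpha L\tau\sqrt{\min\{d,\,1+\log_2c_0\}},
\]
where $\alpha$ is the stepsize, $L$ the total smoothness constant, $d$ the
dimension and $c_0$ the error bound constant. For $\alpha L\tau\le1$, $d\ge2$
and $c_0$ above an absolute constant, a quadratic program with two components
attains this bound, capped at one, up to an absolute factor. Its $p$ tends to
one as the bound grows. For generic saddles of index one, with at least two
components and an inactive regularizer, we also find the exact leading term of
$p$ as $\alpha\to0$. It is positive.
\end{abstract}

\section{Introduction}

Many large problems in learning and distributed computation take the form
\begin{equation}\label{model}
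\min_{x\in\R^d}F(x):=f(x)+h(x),\qquad f=\sum_{i=1}^Nf_i,
\end{equation}
with smooth, possibly nonconvex $f_i$ and convex $h$. The PIAG method saves work
by reusing old component gradients:
\begin{equation}\label{piag}
g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad
x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k),
\end{equation}
where $0\le\tau_k^i\le\tau$. Without delays this is forward-backward splitting.

The first-order theory of \eqref{piag} is well developed. Peng, Zhang and Zhang
\cite{PZZ} obtained R-linear convergence to a stationary point for small
$\alpha$, under the assumptions of Luo and Tseng \cite{LT}. Sun et al.\
\cite{SSLL} obtained stationarity for all $\alpha<2/((2\tau+1)L)$. These results
hold for every bounded delay sequence. In particular the delays may depend on
the iterates, as they do when evaluation times depend on the point or when
communication is triggered by a test \cite{LAG}.

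The second-order theory mostly concerns methods without delays. Gradient descent
avoids strict saddles from almost every initial point \cite{Lee}. There are
extensions to damped proximal methods \cite{DD}, to line searches \cite{MB1} and
to predetermined sequences of iteration maps \cite{MB2}. Jin et al.\ \cite{Jin}
showed that a random perturbation near a saddle rarely lands in the region where
the method is stuck, and \cite{WSZ,BLLH} adapt this argument to asynchronous
methods with injected noise. Closest to our question, Yin et al.\ \cite{Yin}
observed that an adversary who adds an arbitrary error of fixed size to the
gradient can hold the iterates near a saddle. Delays are a much weaker tool.
Every gradient is exact, only finitely many choices are available at each step,
and the error vanishes as the iterates slow down.

\paragraph{Main contribution.}
We determine how large the stuck region of PIAG can be when the delays are chosen
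with knowledge of the iterates. Its local Gaussian measure $p$, defined in
\eqref{pdef}, is governed by
\begin{equation}\label{theta}
\vartheta=\alpha L\tau\sqrt D,\qquad D=\min\{d,\,1+\log_2c_0\}.
\end{equation}
First, at every saddle satisfying assumption A6 below, $p\le10\vartheta$
(Theorem~\ref{upper}). Second, at a generic saddle of index one with $N\ge2$ and
$h$ locally affine, $p$ is asymptotic to an explicit positive multiple of
$\alpha$ (Theorem~\ref{generic}). Third, for $\alpha L\tau\le1$, $d\ge2$ and large
$c_0$, we construct a quadratic program that satisfies all assumptions of
\cite{PZZ} and has $p$ of order $\min\{1,\vartheta\}$, with $p\to1$ as
$\vartheta\to\infty$ (Theorem~\ref{example}). The stepsize range of \cite{PZZ}
does not shrink as $c_0$ grows. So for every stepsize in that range there is a
problem on which delays make the limit a strict saddle with probability $0.99$.

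The factor $\sqrt D$ is a path length. A stale gradient pushes in the unstable
direction in proportion to the distance just travelled. Gupta, Balakrishnan and
Ramdas \cite{GBR} showed that gradient descent paths on convex quadratics have
worst-case relative length of order $\sqrt{\min\{d,\log\kappa\}}$, where $\kappa$
is the condition number. Lemma~\ref{length} and the geometric spectrum in our
example follow their work. We also use the classical Lyapunov--Perron
representation of bounded trajectories, and state-dependent switching as in
\cite{Lib}.

Section 2 fixes the assumptions and defines $p$. Section 3 contains the results
and their proofs, and Section 4 discusses their scope.

\section{Notations \& Assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for
the Frobenius norm. Absolute values of vectors and matrices, and inequalities
between them, are entrywise. We put $t_\pm=\max\{\pm t,0\}$, and $Z$ is a standard
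Gaussian vector in $\R^d$. The set of stationary points of \eqref{model} is
$\mathcal X$. As usual $x_k=x_0$ for $k<0$. The assumptions of \cite{PZZ} are as
follows.
\begin{enumerate}
\item[A0.] $\inf F>-\infty$.
\item[A1.] Each $f_i$ is a convex $L_i$-smooth function minus a convex
$l_i$-smooth function, with $l_i\le L_i$. Hence $\nabla f_i$ is $L_i$-Lipschitz.
Put $L=\sum_iL_i$.
\item[A2.] $h$ is proper, closed and convex, and has a subgradient at each point
of its domain.
\item[A3.] All delays lie in $\{0,\dots,\tau\}$. We take $\tau\ge1$.
\item[A4.] For each $\zeta\ge\inf F$ there is $c_0$ such that
\[
\dist(x,\mathcal X)\le c_0\,\|\prox_{h/L}(x-\nabla f(x)/L)-x\|
\]
whenever $F(x)\le\zeta$ and the right side is small enough.
\item[A5.] The distance between stationary points with different values is
bounded below by a positive constant.
\end{enumerate}
We study a stationary point $x^*$, and $c_0$ refers to some level $\zeta>F(x^*)$.
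\begin{enumerate}
\item[A6.] Each $f_i$ is $C^2$ near $x^*$, with $H_i=\nabla^2f_i(x^*)$. There is
an orthogonal projector $\Pi$ such that, for each $t>0$ and all small $v$,
\[
\prox_{th}(x^*-t\nabla f(x^*)+v)=x^*+\Pi v .
\]
The matrix $H=\Pi(\sum_iH_i)\Pi$ has $m\ge1$ negative eigenvalues. We call $m$ the
\emph{index}.
\end{enumerate}
The condition on the proximal map holds with $\Pi=I$ if $h$ is affine near $x^*$.
It also holds if $h$ is polyhedral and $-\nabla f(x^*)$ lies in the relative
interior of $\partial h(x^*)$. Then $\Pi$ projects onto the orthogonal complement
of $\partial h(x^*)+\nabla f(x^*)$. The matrix $H$ may be singular, and $x^*$ need
not be isolated.

A \emph{schedule} is an array $(\tau_k^i)$ satisfying A3, and a \emph{run} is the
resulting sequence \eqref{piag}. Let $\mathcal C_r$ be the set of $x_0$ from which
some run satisfies $\|x_k-x^*\|\le r$ for all $k$. It is closed, because the space
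of schedules is compact. The \emph{capture probability} of $x^*$ is
\begin{equation}\label{pdef}
p=\lim_{r\downarrow0}\ \limsup_{\sigma\downarrow0}\
\PP(x^*+\sigma Z\in\mathcal C_r).
\end{equation}
Our upper bounds cover all runs that stay near $x^*$. The runs behind our lower
bounds converge R-linearly to $x^*$ itself.

From now on $x^*=0$. We put $G_i(x)=\Pi(\nabla f_i(x)-\nabla f_i(0))$ and
$G=\sum_iG_i$. The projectors onto the positive, negative and null eigenspaces of
$H$ are $P_+$, $P_-$ and $P_0$.

\section{Capture Analysis}

We begin with what the error bound says about $H$. For related statements at
minimizers see \cite{RB}.

\begin{lemma}\label{eb}
Assume A1, A2, A4 and A6. Then $\|P_0G(\xi)\|=o(\|G(\xi)\|)$ as $\xi\to0$ in
$\ran\Pi$. Every nonzero eigenvalue $\lambda$ of $H$ satisfies
$L/c_0\le|\lambda|\le L$.
\end{lemma}

\begin{proof}
For small $\xi\in\ran\Pi$, A6 gives $-\nabla f(0)\in\partial h(\xi)$. Hence
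$h(\xi)\le h(0)+O(\|\xi\|)$ and $F(\xi)\le\zeta$. For small $x$, A6 also gives
$\prox_{h/L}(x-\nabla f(x)/L)=\Pi x-G(x)/L$. So the stationary points near $0$ lie
in $\ran\Pi$ and are zeros of $G$. By A4 one of them, $\bar\xi$, satisfies
$\|\xi-\bar\xi\|\le c_0\|G(\xi)\|/L$. Since $G$ is $C^1$,
\[
G(\xi)=H(\xi-\bar\xi)+o(\|\xi-\bar\xi\|).
\]
Applying $P_0$ proves the first claim. Now take $\xi=tb$, where $t>0$ and $b$ is a
unit eigenvector for $\lambda\ne0$. Then $G(\xi)=t\lambda b+o(t)$, so the display
gives $t|\lambda|\le c_0t\lambda^2/L+o(t)$. Finally $\|H\|\le L$ by A1.
\end{proof}

For $\alpha L\le1$ define the symmetric matrices
\[
\Gamma_n=\alpha H(I-\alpha H)^nP_+\quad(n\ge0),\qquad
\Gamma_n=-\alpha H(I-\alpha H)^nP_-\quad(n<0),
\]
with inverses taken on $\ran P_-$.

\begin{lemma}\label{length}
Under the assumptions of Lemma~\ref{eb}, let $\alpha L\le1$. There is $\theta$
with $(1+\alpha L/c_0)^{-1}<\theta<1$ such that
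\[
\sum_{n\in\mathbb Z}\theta^n\|\Gamma_nb\|\le3\sqrt D\,\|b\|
\qquad\text{for all }b\in\R^d .
\]
\end{lemma}

\begin{proof}
Group the nonzero eigenvalues by sign and by the interval $(\nu,2\nu]$ containing
$|\lambda|$, where $\nu=2^{-j-1}L$ and $j\ge0$. By Lemma~\ref{eb} there are at
most $2D$ groups. If $b$ lies in the eigenspace of one group, then
$\sum_n\|\Gamma_nb\|/\|b\|$ is at most
\[
\sum_{n\ge0}2\alpha\nu(1-\alpha\nu)^n=2
\qquad\text{or}\qquad
\sum_{n\ge1}2\alpha\nu(1+\alpha\nu)^{-n}=2 .
\]
By Cauchy--Schwarz, $\sum_n\|\Gamma_nb\|\le2\sqrt{2D}\,\|b\|$ for every $b$. Since
$2\sqrt2<3$ and $\|\Gamma_n\|$ decays geometrically in $|n|$, any $\theta$ close
enough to $1$ works.
\end{proof}

Consider a run that stays in the ball of radius $r$, with $r$ small. By A6,
\[
x_{k+1}=\Pi x_k-\alpha\sum_iG_i(x_{k-\tau_k^i}).
\]
Put $\xi_k=\Pi x_k$, so that $\xi_k=x_k$ for $k\ge1$. Define
\[
v_k=\xi_{k+1}-\xi_k,\qquad u_k=\alpha G(\xi_k),\qquad
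e_k=v_k+u_k=\alpha\sum_i\big(G_i(\xi_k)-G_i(x_{k-\tau_k^i})\big).
\]
Thus $e_k$ is the error caused by the delays. For a bounded sequence of vectors
such as $v=(v_k)_{k\ge0}$, write
\[
[v]=\sum_{k\ge0}\theta^k\|v_k\|,\qquad
[v]_b=\sum_{k\ge0}\theta^k|\langle b,v_k\rangle| .
\]
The letter $\eta$ denotes any quantity that tends to $0$ with $r$, uniformly over
such runs. It may depend on the problem and on $\alpha,\tau,\theta$.

The next lemma bounds each direction of the error by linear forms in $x_0$ that do
not depend on the schedule. This is what keeps the dimension out of the final
bound.

\begin{lemma}\label{forms}
Assume A1--A4, A6 and $\vartheta\le1/8$. For each $b\in\R^d$ there are countably
many vectors $\nu_n(b)\in\ker P_-$, independent of the run and of $r$, with
$\sum_n\|\nu_n(b)\|\le10\vartheta\|b\|$, such that the following hold. Put
$R_b(x)=\sum_n|\langle\nu_n(b),x\rangle|$ and $\Gamma x_0=(\Gamma_kx_0)_{k\ge0}$.
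\begin{enumerate}
\item[(i)] $[e]_b\le R_b(x_0)+\eta\|b\|\|x_0\|$.
\item[(ii)] $[v+\Gamma x_0]_b\le[e]_b+\sum_{n\in\mathbb Z}\theta^n[e]_{\Gamma_nb}
+\eta\|b\|\|x_0\|$.
\item[(iii)] If $\|b\|=1$ and $Hb=-\mu b$ with $\mu>0$, then
\[
\Big|\langle b,x_0\rangle+\sum_{k\ge0}(1+\alpha\mu)^{-k-1}\langle b,e_k\rangle\Big|
\le\eta\|x_0\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Sigma=\|x_0\|+[v]$, which is finite, and $x_0^\perp=(I-\Pi)x_0$. We first
prove the claims with $\Sigma$ in place of $\|x_0\|$. With $v_j=0$ for $j<0$,
\[
\xi_k-x_{k-\tau_k^i}=\sum_{j=k-\tau_k^i}^{k-1}v_j
-\mathbf 1_{\{k\le\tau_k^i\}}\,x_0^\perp .
\]
Each $v_j$ occurs for at most $\tau$ values of $k$, all larger than $j$. The last
term occurs for at most $\tau+1\le2\tau$ values. Linearizing $G_i$ and writing
$b_i=H_i\Pi b$, we get
\begin{equation}\label{ebound}
[e]_b\le\alpha\tau\sum_i\big([v]_{b_i}+2|\langle b_i,x_0^\perp\rangle|\big)
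+\eta\Sigma\|b\| .
\end{equation}
In particular $[e]$ and $[u]$ are $O(\Sigma)$.

Linearizing $G$ gives $\|u_0-\alpha Hx_0\|\le\eta\|x_0\|$ and
\[
u_{k+1}=(I-\alpha H)u_k+\alpha He_k+\rho_k,\qquad \|\rho_k\|\le\eta\|v_k\| .
\]
We solve this forward on $\ran P_+$. Since $(u_k)$ is bounded, we can solve it
backward on $\ran P_-$:
\begin{align}
P_+u_k&=(I-\alpha H)^kP_+u_0
+\sum_{0\le j<k}(I-\alpha H)^{k-1-j}P_+(\alpha He_j+\rho_j),\nonumber\\
P_-u_k&=-\sum_{j\ge k}(I-\alpha H)^{k-1-j}P_-(\alpha He_j+\rho_j).\label{back}
\end{align}
Lemma~\ref{eb} gives $\|P_0u_k\|\le\eta\|u_k\|$. Since
$\theta(1+\alpha L/c_0)>1$, the three formulas combine to
\[
u_k=\Gamma_kx_0+\sum_{j\ge0}\Gamma_{k-1-j}e_j+\rho_k',\qquad
[\rho']\le\eta\Sigma .
\]
Now $v_k=e_k-u_k$ and $\theta^k\le\theta^{k-1-j}\theta^j$, which proves (ii).
Statement (iii) is \eqref{back} at $k=0$, paired with $b$ and divided by
$\alpha\mu$.

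For (i), put $W(b)=[e]_b$ and insert (ii) into \eqref{ebound}. This gives
\[
W(b)\le W_0(b)+(\mathcal TW)(b)+\eta\Sigma\|b\|,
\]
where
\begin{align*}
W_0(b)&=\alpha\tau\sum_i\Big(\sum_{k\ge0}\theta^k|\langle\Gamma_kb_i,x_0\rangle|
+2|\langle(I-\Pi)b_i,x_0\rangle|\Big),\\
(\mathcal TW)(b)&=\alpha\tau\sum_i\Big(W(b_i)
+\sum_{n\in\mathbb Z}\theta^nW(\Gamma_nb_i)\Big).
\end{align*}
We have $\sum_i\|b_i\|\le L\|b\|$. By Lemma~\ref{length}, $W_0(b)$ is a sum of
terms $|\langle\nu,x_0\rangle|$, with vectors $\nu\in\ker P_-$ whose norms add up
to at most $5\vartheta\|b\|$. The operator $\mathcal T$ is linear, monotone and
independent of the run. It maps the function $\|\cdot\|$ to a function bounded by
$4\vartheta\|\cdot\|\le\frac12\|\cdot\|$. Since $W\le[e]\,\|\cdot\|$, iteration
yields
\[
W(b)\le\sum_{j\ge0}(\mathcal T^jW_0)(b)+2\eta\Sigma\|b\| .
\]
The series is of the form $R_b(x_0)$, with vectors of total norm at most
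$10\vartheta\|b\|$.

Finally, summing (i) and (ii) over an orthonormal basis gives
$\Sigma\le C\|x_0\|+\eta\Sigma$, with $C$ independent of the run. So
$\Sigma\le2C\|x_0\|$ for small $r$.
\end{proof}

\begin{theorem}\label{upper}
Assume A1--A4 and A6. For every $\alpha>0$ and every integer $1\le q\le m$,
\[
p\le(10\sqrt q\,\vartheta)^q .
\]
In particular $p\le10\vartheta$.
\end{theorem}

\begin{proof}
The bound is trivial if $\vartheta>1/8$. Otherwise take orthonormal eigenvectors
$b^1,\dots,b^q$ of $H$ with negative eigenvalues. By Lemma~\ref{forms}(i) and
(iii), every $x_0\in\mathcal C_r$ satisfies
\[
|\langle b^j,x_0\rangle|\le R_{b^j}(x_0)+\eta\|x_0\|,\qquad j=1,\dots,q .
\]
These inequalities are homogeneous in $x_0$. Letting $r\to0$, we see that $p$ is at
most the probability that $|\langle b^j,Z\rangle|\le R_{b^j}(Z)$ for all $j$. The
right sides are independent of $P_-Z$, and the standard normal density is below
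$1/2$. Hence, by H\"older's inequality,
\[
p\le\mathbb E\prod_jR_{b^j}(Z)\le\prod_j\|R_{b^j}(Z)\|_{L^q}.
\]
A standard normal variable has $L^q$ norm at most $\sqrt q$. By Minkowski's
inequality each factor is at most $10\vartheta\sqrt q$.
\end{proof}

We turn to lower bounds, and assume from now on that $h$ is affine near $0$, so
that $\Pi=I$. Over any fixed number of steps, a run differs by $o(\|x_0\|)$ from
the \emph{linearized run}
\[
x_{k+1}=x_k-\alpha\sum_iH_ix_{k-\tau_k^i}.
\]
Fix a component $i$. A \emph{block} consists of $\tau+1$ consecutive iterations. In
a \emph{fresh} block all delays are zero. In a \emph{lazy} block the gradient of
$f_i$ is computed at the first iteration and reused for the other $\tau$, while all
other delays are zero. The end point of a block depends only on its starting point.

Put $S(X)=\sum_{k=0}^\tau(I-\alpha X)^k$, and let $\alpha L<1$. In a linearized
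lazy block,
\[
x_{k+1}-x_0=(I-\alpha(H-H_i))(x_k-x_0)-\alpha Hx_0 .
\]
So the block sends $x$ to $x-\alpha S(H-H_i)Hx$. With $\chi=0$ for a fresh block
and $\chi=1$ for a lazy one, the two linearized maps are
\begin{equation}\label{block}
x^+=x-Ax-\chi EAx,\qquad A=\alpha S(H)H=I-(I-\alpha H)^{\tau+1},
\end{equation}
where
\begin{equation}\label{Eformula}
E=S(H-H_i)S(H)^{-1}-I
=\alpha\sum_{\substack{j,k\ge0\\ j+k<\tau}}
(I-\alpha H)^jH_i(I-\alpha H+\alpha H_i)^kS(H)^{-1}.
\end{equation}

Suppose that $H$ is nonsingular of index one, with $d\ge2$. Use coordinates
$x=(y,z,s_1,\dots,s_J)$, $J\ge0$, in an orthonormal eigenbasis
$\e_y,\e_z,\e_1,\dots,\e_J$. Here $y$ is the unstable coordinate and $z$ is the
slowest stable one. Write
\[
A=\diag(-a',a,a_1,\dots,a_J),\qquad \epsilon=\langle\e_y,E\e_z\rangle .
\]
Switching between the two blocks holds the iterates in a thin cone.

\begin{lemma}\label{hold}
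For every $K\ge1$ there is $\delta_K>0$ with the following property. Suppose that
\[
0<a,\epsilon\le\delta_K,\qquad 0<a'\le Ka,\qquad
(1+1/K)a\le a_j\le1,\qquad \|E\|_F\le K\epsilon .
\]
Put $c=1/(16K)$ and
\[
\mathcal K=\big\{x:\ z>0,\ \ c\epsilon z<y<4c\epsilon z,\ \
a_j|s_j|<caz/\sqrt J\ \ (1\le j\le J)\big\}.
\]
Let $\mathcal O$ be the open cone of points from which some linearized run reaches
$\mathcal K\cup-\mathcal K$. For each $x\in\mathcal O$ and all small $\sigma$, some
run from $\sigma x$ stays within $O(\sigma)$ of $0$ and converges R-linearly to
$0$. Hence $p\ge\PP(Z\in\mathcal O)$.
\end{lemma}

\begin{proof}
Let $\omega_j=J^{-1/2}+\|E^T\e_j\|/(K\epsilon)$, so that $\|\omega\|\le2$. Then
$\mathcal K$ is contained in
\[
\mathcal K'=\{x:\ z>0,\ \ c\epsilon z\le y\le4c\epsilon z,\ \
a_j|s_j|\le c\,\omega_jaz\ \ (1\le j\le J)\}.
\]
On $\mathcal K'$, use a fresh block if $y\le2c\epsilon z$ and a lazy block if
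$y\ge2c\epsilon z$. We claim that $x^+$ is interior to $\mathcal K'$ when
$\delta_K$ is small.

Normalize $z=1$. Then $\|Ax/a-\e_z\|\le4Kc\epsilon+2c\le3c$. Therefore
\[
|(EAx)_y-a\epsilon|\le\tfrac3{16}a\epsilon,\qquad
|(EAx)_z|\le2K\epsilon a,\qquad |(EAx)_j|\le2K\epsilon\omega_ja .
\]
In particular
\[
1-2a\le1-a(1+2K\epsilon)\le z^+\le1-a/2 .
\]
With $m_j=c\,\omega_ja/a_j$, the gap $a_j\ge(1+1/K)a$ gives
\[
|s_j^+|\le m_j\big(1-a_j(1-2K\epsilon/c)\big)
<m_j\big(1-a(1+2K\epsilon)\big)\le m_jz^+ .
\]
A fresh block multiplies $y/z$ by $(1+a')/(1-a)\in(1,2)$, so the new ratio lies in
$(c\epsilon,4c\epsilon)$. For a lazy block, $0\le a'y\le a\epsilon/4$ gives
\[
c\epsilon z^+<2c\epsilon-\tfrac{19}{16}a\epsilon\le y^+
\le4c\epsilon-\tfrac9{16}a\epsilon<4c\epsilon(1-2a)\le4c\epsilon z^+ .
\]
This proves the claim.

The two pieces of $\mathcal K'\cap\{z=1\}$ are compact, and the true block maps
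differ from \eqref{block} by $o(\|x\|)$. So near $0$ the same rule keeps the block
end points of the true run in $\mathcal K'$, with $z^+\le(1-a/4)z$. The iterates
inside a block are $O(z)$. The same argument applies to $-\mathcal K'$.

If $x\in\mathcal O$, then for small $\sigma$ a true run from $\sigma x$ reaches the
open set $\mathcal K\cup-\mathcal K$ in a fixed number of steps. From there we apply
the rule. The bound on $p$ follows from Fatou's lemma.
\end{proof}

The next theorem shows that capture needs no special tuning of the problem.

\begin{theorem}\label{generic}
Assume A1--A4 and A6, with $h$ affine near $0$ and $d\ge2$. Suppose that $H$ is
nonsingular, that its only negative eigenvalue $-\mu$ and its smallest positive
eigenvalue are simple, and that $\langle\e_y,H_i\e_z\rangle\ne0$ for some $i$. Then,
for fixed $\tau$ and $\alpha\to0$,
\[
p=\frac{\alpha\tau}{\pi}\sum_{i=1}^N\int_0^\infty
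e^{-\mu t}\,\|He^{-tH}P_+H_i\e_y\|\,dt+o(\alpha),
\]
and the sum is positive.
\end{theorem}

For $N\ge2$, the conditions on $(H_1,\dots,H_N)$ hold on an open dense subset of the
tuples whose sum is nonsingular of index one.

\begin{proof}
For $s\in\ran P_+$ put
\[
\psi_i(t)=e^{-\mu t}\langle H_i\e_y,He^{-tH}s\rangle,\qquad
I_\pm(s)=\sum_i\int_0^\infty(\psi_i)_\pm\,dt .
\]
A standard normal variable has mean absolute value $\sqrt{2/\pi}$. So the asserted
formula says that
\begin{equation}\label{limit}
\frac{p}{\alpha\tau}\to\frac1{\sqrt{2\pi}}\,\mathbb E\,(I_++I_-)(P_+Z).
\end{equation}
Positivity holds because some $H_i\e_y$ has a nonzero $\e_z$ component.

For the upper bound, given $\alpha$, take $r$ so small that the quantities $\eta$
are at most $\alpha^2$. By Lemma~\ref{forms}(i) and (ii),
$[v+\Gamma x_0]=O(\alpha)\|x_0\|$. Both $\sup_{k\ge0}\|\Gamma_k\|$ and
$\sum_{k\ge0}\|\Gamma_{k+1}-\Gamma_k\|$ are $O(\alpha)$. Linearizing the definition
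of $e_k$ therefore gives
\[
e_k=-\alpha\sum_i\tau_k^iH_i\Gamma_kx_0+e_k',\qquad [e']=O(\alpha^2)\|x_0\| .
\]
Insert this in Lemma~\ref{forms}(iii), use $0\le\tau_k^i\le\tau$, and replace the
Riemann sums by integrals. With $s=P_+x_0$, every $x_0\in\mathcal C_r$ satisfies
\[
-\alpha\tau I_-(s)-o(\alpha)\|x_0\|\le y_0\le\alpha\tau I_+(s)+o(\alpha)\|x_0\| .
\]
This forces $\|x_0\|\le2\|s\|$ for small $\alpha$. So, given $s$, the coordinate
$y_0$ lies in an interval of length $\alpha\tau(I_++I_-)(s)+o(\alpha)\|s\|$. The
normal density is at most $1/\sqrt{2\pi}$, and the upper bound in \eqref{limit}
follows.

For the lower bound, form the blocks with a component $i$ as in the hypothesis. By
\eqref{Eformula}, $E=\frac12\alpha\tau H_i+O(\alpha^2)$. After choosing the sign of
$\e_y$, we have $\epsilon/(\alpha\tau)\to\bar\epsilon>0$. Thus Lemma~\ref{hold}
applies, with a fixed $K$, for all small $\alpha$.

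Fix $s$ with $\langle\e_z,s\rangle\ne0$ and a number
$\bar y\in(-I_-(s),I_+(s))$. We claim that
$x_0=\alpha\tau\bar y\,\e_y+s$ belongs to $\mathcal O$ for small $\alpha$. Fix
$T>0$. Uniformly over schedules and over $j\le\tau\le k\le T/\alpha$, the linearized
run satisfies
\[
x_k=e^{-\alpha kH}s+O(\alpha),\qquad
x_k-x_{k-j}=-j\alpha He^{-\alpha kH}s+O(\alpha^2).
\]
Consequently
\[
y_{k+1}=(1+\alpha\mu)y_k
-\alpha^2e^{\alpha k\mu}\sum_i\tau_k^i\psi_i(\alpha k)+O(\alpha^3),
\]
while the first $\tau$ steps change $y$ by $O(\alpha^2)$. Choose a sign and a time
$t^*\le T$. Set $\tau_k^i=\tau$ if $\alpha k<t^*$ and $\pm\psi_i(\alpha k)>0$, and
$\tau_k^i=0$ otherwise. At $k=\lfloor T/\alpha\rfloor$ we get
\[
P_+x_k\to e^{-TH}s,\qquad
\frac{y_k}{\alpha\tau}\to
e^{\mu T}\Big(\bar y\mp\sum_i\int_0^{t^*}(\psi_i)_\pm\,dt\Big).
\]
For large $T$, the possible values of the bracket include a neighbourhood of $0$
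that does not depend on $T$. So we can make the second limit equal to
$2c\bar\epsilon\langle\e_z,e^{-TH}s\rangle$. For large $T$ the other stable
coordinates of $e^{-TH}s$ are also as small as we wish relative to its $z$
coordinate, and the ratios $a_j/a$ stay bounded as $\alpha\to0$. Hence
$x_k\in\mathcal K\cup-\mathcal K$ for small $\alpha$, as claimed.

Fatou's lemma in the variables $(s,\bar y)$ now shows that
$\liminf\PP(Z\in\mathcal O)/(\alpha\tau)$ is at least the right side of
\eqref{limit}.
\end{proof}

We now show that the whole of $\vartheta$, including the factor $\sqrt D$, is needed
in Theorem~\ref{upper}.

\begin{theorem}\label{example}
There are absolute constants $c_*,C_*>0$ with the following property. Let $d\ge2$,
$c_0\ge C_*$, $\tau\ge1$ and $0<\alpha L\tau\le1$. Then there is a problem on $\R^d$,
with two quadratic components and $h$ the indicator of a slab, that satisfies A0--A2
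and A4--A6 with the given $L$ and $c_0$. It has exactly three stationary points, two
global minimizers and a nondegenerate saddle of index one. At the saddle,
\[
p\ge c_*\min\{1,\vartheta\},
\]
and $p\to1$ as $\vartheta\to\infty$, uniformly in the other parameters. The capturing
runs use only fresh and lazy blocks, and converge R-linearly to the saddle.
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Put $\mu=L/c_0$ and
$a=1-(1-\alpha\mu)^{\tau+1}\le2/c_0$. Let
\[
J=\min\{d-2,\ \lfloor\tfrac13\log_{100}c_0\rfloor\},
\]
so that $D=O(J+1)$. Let $J_0$ be a large and $\beta_0\le1/4$ a small absolute
constant. If $J<J_0$, then $D=O(1)$; in this case we replace $J$ by $0$ and put
$w=\e_z$, $\beta=\beta_0L$. If $J\ge J_0$, we put
\[
w=\frac{\e_z}{\sqrt2}+\frac1{\sqrt{2J}}\sum_{j=1}^J\e_j,\qquad
\beta=\min\Big\{\frac L4,\ \frac{J^{-1/3}}{\alpha\tau}\Big\}.
\]
For $1\le j\le J$ let $a_j=100^{J+j}a\le2\cdot100^{-J}$, and define
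$\lambda_j\in(0,1/\alpha)$ by $1-(1-\alpha\lambda_j)^{\tau+1}=a_j$. Since
$(\tau+1)\alpha\lambda_j\le-\ln(1-a_j)\le2a_j$, we have
$\mu\le\lambda_j\le2\cdot100^{-J}L$. Set
\[
H=\diag(-\mu,\mu,\lambda_1,\dots,\lambda_J,\mu,\dots,\mu),\qquad
B=\e_yw^T+w\e_y^T,
\]
\[
f_1(x)=\tfrac12x^T(H-\beta B)x,\qquad f_2(x)=\tfrac12\beta\,x^TBx,
\]
and let $h$ be the indicator of $\{|y|\le1\}$.

Splitting each quadratic into its positive and negative parts gives A1 with
$l_1=L_1=3L/4$ and $l_2=L_2=L/4$. The stationary points are the saddle $0$ and the
global minimizers $\pm\e_y$. On the slab, the residual in A4 has $y$ coordinate of
modulus
\[
\min\{|y|/c_0,\ 1-|y|\}\ge\dist(y,\{0,\pm1\})/c_0 .
\]
Each of its other coordinates has modulus at least $1/c_0$ times that of $x$. So A4
holds with $c_0$. Assumptions A0, A2, A5 and A6 are clear.

We form blocks with $i=2$. The coordinates after the first $J+2$ are uncoupled and
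contract at every step, so we ignore them. Put $\epsilon_0=\alpha\beta\tau/2$. By
\eqref{Eformula}, $E/\epsilon_0$ is the average over $j+k<\tau$ of
\[
(I-\alpha H)^jB\,(I-\alpha H+\alpha\beta B)^k\,(\tau+1)S(H)^{-1}.
\]
The outer factors are diagonal, and equal $I+O(\alpha\tau\|H\|)$. Also $B\ge0$
entrywise, $B^2=\e_y\e_y^T+ww^T$ and $B^3=B$. Expanding the $k$th power therefore
gives the entrywise bound
\begin{equation}\label{entry}
|E-\epsilon_0B|\le\epsilon_0\delta\,(B+B^2),\qquad
\delta=O\big(\alpha\tau(\beta+\|H\|)\big).
\end{equation}
For suitable $J_0,\beta_0,C_*$, we have $\delta\le1/4$ and $a'\le2a$, and the
hypotheses of Lemma~\ref{hold} hold with $K=4$. Moreover $\epsilon$ is within an
absolute factor of $\epsilon_0$.

If $J=0$, then $\mathcal K$ is a planar sector of angle
$\arctan4c\epsilon-\arctan c\epsilon$. This has order $\alpha L\tau$, and hence order
$\vartheta$, as required. For the rest of the proof let $J\ge J_0$. Asymptotic notation
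refers to $J\to\infty$, uniformly in the other parameters. Both $\epsilon_0$ and
$\delta$ are $O(J^{-1/3})$.

\emph{Step 2: the initial points.} We will show that $x_0\in\mathcal O$ whenever
$|y_0|\le\epsilon_0\sqrt J/10$ and
\begin{equation}\label{good}
J^{-1/12}\le|z_0|\le J^{1/12},\qquad
\sum_j(s_{j,0})_\pm\ge J/3\ \text{ (both signs)},\qquad
\sum_j|s_{j,0}|\le J .
\end{equation}
By the law of large numbers, $Z$ satisfies \eqref{good} with probability $1-o(1)$.
By symmetry we may take $z_0>0$.

From here on $x_k$ is the point after $k$ blocks \eqref{block}, with choices
$\chi_0,\chi_1,\dots$. We work up to the horizon $T=\lceil10^{-J}/a\rceil$. Note that
$aT$ and $a'T$ are $O(10^{-J})$.

\emph{Step 3: estimates for arbitrary blocks.} Put
\[
Y=a'\sum_{k<T}|y_k|,\qquad U=\sum_{k<T}\langle w,|Ax_k|\rangle,\qquad
\phi=\epsilon_0(2Y+\delta U).
\]
By \eqref{entry}, the terms $\chi_kEAx_k$ contribute at most $w_j\phi$, in total
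absolute value, to any stable coordinate $j$, including $z$. That coordinate therefore
stays within $w_j\phi$ of its unperturbed geometric sequence. The sum over $k$ of the
deviations, multiplied by the coordinate's rate $a_j$ or $a$, is also at most
$w_j\phi$. Since $\|w\|=1$,
\[
U\le\langle w,|x_0|\rangle+\phi\le2\sqrt J+\phi .
\]
The $y$ row of \eqref{entry} gives
\[
\max_{k\le T}|y_k|\le|y_0|+Y+2\epsilon_0(Y+U),
\]
and $Y\le a'T\max_{k\le T}|y_k|$. Hence $Y=O(10^{-J})(|y_0|+\epsilon_0U)$. Substituting
back, we obtain
\[
U=O(\sqrt J),\qquad \max_{k\le T}|y_k|=O(\epsilon_0\sqrt J),\qquad
Y=O(10^{-J}\epsilon_0\sqrt J),\qquad \phi=O(J^{-1/6}).
\]
By \eqref{good}, $z_k=(1+o(1))z_0$ for $k\le T$. One block changes $y$ by
\begin{equation}\label{step}
O(a_J\epsilon_0\sqrt J)=o(\epsilon z_0).
\end{equation}
Moreover, for $n\le T$,
\begin{equation}\label{push}
y_n=y_0-\frac{\epsilon_0}{\sqrt{2J}}\sum_{j=1}^Js_{j,0}
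\sum_{k<n}\chi_ka_j(1-a_j)^k+o(\epsilon_0\sqrt J).
\end{equation}
Indeed, the error is at most
$Y+\epsilon_0\delta(Y+U)+\epsilon_0\phi+\epsilon_0aTz_0$.

\emph{Step 4: one push from each time scale.} Let $t_j=\lceil10/a_j\rceil$ for
$1\le j\le J$, and $t_{J+1}=0$. The windows $[t_{j+1},t_j)$ are disjoint, and
$t_1\le T/2$. The weights $a_j(1-a_j)^k$, $k\ge0$, have sum one. Their mass outside
the $j$th window is at most
\[
a_jt_{j+1}+e^{-10}\le\tfrac1{10}+a_j+e^{-10}<\tfrac18 .
\]
Use lazy blocks in the $j$th window exactly when $s_{j,0}>0$. At $n=t_1$ the double
sum in \eqref{push} is then at least
\[
\sum_j(s_{j,0})_+-\frac18\sum_j|s_{j,0}|\ge\frac5{24}J .
\]
Since $5/(24\sqrt2)>1/7$, for large $J$ this pattern gives
$y_{t_1}\le-\epsilon_0\sqrt J/25$. Likewise, using lazy blocks exactly when
$s_{j,0}<0$ gives $y_{t_1}\ge\epsilon_0\sqrt J/25$.

The level $y^\circ=2c\epsilon z_0$ is $o(\epsilon_0\sqrt J)$. So under one of the two
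patterns $y_k$ reaches or crosses $y^\circ$ by time $t_1$. By \eqref{step},
$y_k=(1+o(1))y^\circ$ when this first happens. From then on use fresh blocks until
time $T$. Because $a'T=o(1)$, we get
\[
y_T/z_T=(2+o(1))c\epsilon .
\]
At least $T/2$ fresh blocks have elapsed, and $a_jT/2\ge10^J$. Hence
\[
\frac{a_j|s_{j,T}|}{az_T}\le100^{2J}\exp(-10^J)\,O(J^2)<\frac c{\sqrt J}.
\]
Thus $x_T\in\mathcal K$, as required.

By Lemma~\ref{hold} and independence of the coordinates of $Z$,
\[
p\ge(1-o(1))\;\PP\Big(|\langle\e_y,Z\rangle|\le
\min\Big\{\frac{\alpha L\tau\sqrt J}{80},\ \frac{J^{1/6}}{20}\Big\}\Big).
\]
Since $D=O(J)$, this gives $p\ge c_*\min\{1,\vartheta\}$. If $\vartheta\to\infty$, then
$\alpha L\tau\le1$ forces $J\to\infty$, and the right side tends to one.
\end{proof}

The worst case is thereby determined for every fixed index.

\begin{corollary}
Fix $m\ge1$, and let $d\ge2m$, $c_0\ge mC_*$ and $\alpha L\tau\le1$. Consider all
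problems satisfying A0--A6 with these parameters, with index $m$ and with any number
of components. The supremum of $p$ over them is within a factor depending only on $m$
of $\min\{1,\vartheta\}^m$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{upper} with $q=m$. For the lower bound, split the
coordinates into $m$ groups of size at least $\lfloor d/m\rfloor$. On each group place
the problem of Theorem~\ref{example} with parameters $L/m$ and $c_0/m$. The sum has
total smoothness constant $L$, and still $\mu=L/c_0$. So it satisfies A4 with $c_0$, by
the computation in Step 1. The groups have separate components and can be scheduled
separately. Their lower bounds therefore multiply.
\end{proof}

\section{Conclusion}

When delays are only assumed to be bounded, the stationary limit in \cite{PZZ} cannot
be improved to a local minimizer for almost every initial point. This fails at the
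generic saddles of Theorem~\ref{generic} for all small stepsizes. What survives is a
quantitative guarantee. For $d\ge2$ and $c_0\ge C_*$, the stepsize threshold for keeping
$p$ below a small $\varepsilon$ on all problems satisfying A0--A6 has order
\[
\frac{\varepsilon}{L\tau\sqrt{\min\{d,\log c_0\}}}.
\]
No positive threshold depending only on $L$ and $\tau$ can do this.

These results are local to a saddle, and the worst-case bounds match only up to constant
factors. The capturing schedules depend on the initial point. We make no claim of capture
for schedules fixed in advance, or for a particular triggering rule such as that of
\cite{LAG}. It would be useful to know which practical rules can hold the iterates in a
cone as in Lemma~\ref{hold}.

\end{document}
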